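# THE LIFETIME OF THE SPECTRAL LAZY REGIME: SHARP RATES AND THE DYNAMICS THAT FOLLOW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network of depth $L$ whose weight matrices carry singular values of size $\eta\gg1$ is known to follow its linearization over a fixed time horizon. We determine how long this *spectral lazy regime* lasts for strongly convex losses, and what replaces it. For spikes of any rank and a generic bounded remainder, we bound the linearization error mode by mode, without assuming that the tangent kernel is well conditioned. Examples attain the bound at every horizon. For one nondegenerate spike per layer, we give a deterministic description. With a scalar output, the known rates persist until time $e^{\Theta(\eta)}$. With several outputs, the bounded part of the weights starts learning at time $\eta^{2L-2}$, and it follows an explicit nonlinear gradient flow up to an error $O(1/\eta)$.

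## 1 INTRODUCTION

Networks trained on a sequence of tasks can keep fitting new data while generalizing worse and worse. Anonymous (2027) attribute this to growing spectral norms, which push training into the lazy regime (Jacot et al., 2018; Chizat et al., 2019). Their Theorem 1 shows that, over a fixed rescaled horizon $T$, the outputs stay within $O(\eta^{-1})$ of the linearized dynamics. Under a margin condition on the pre-activations, the rate is $O(\eta^{-L})$.

A fixed horizon may cover only the start of training. With low-rank spikes, the singular values of the Jacobian are spread over several powers of $\eta$, and only the largest ones act in bounded time. The bound of Boix-Adserà & Littwin (2023), which is tight for general models, reaches further. For the squared loss, with the Hessian estimates of Anonymous (2027), it gives the error $O(T\eta^{-1})$, or $O(T\eta^{-L})$ under the margin condition. It therefore says nothing after time $\eta^L$.

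These bounds charge every mode the curvature of the whole network. We show that a mode generically feels a curvature no larger than its own singular value. We then follow training past the point where linearization fails.

Our contributions are:

- We prove a mode-by-mode laziness bound, valid until the weights move by a constant or until exponential time (Theorem 1).
- For single spikes, we extend the known rates to time $e^{c\eta}$ for scalar outputs, and we identify the non-lazy limit for vector outputs (Theorem 2).
- We show that the rates and both time scales are attained, and that genericity cannot be dropped from Theorem 1 (Theorem 3).

## 2 THE SPECTRAL LAZY REGIME AT LONG HORIZONS

### 2.1 Setup and Notation

**Network and Initialization.** Let $L\ge2$ and $f(W;x)=W_L\sigma(W_{L-1}\cdots\sigma(W_1x))\in\mathbb R^k$, with training data $(x_n,y_n)_{n\le N}$. We write $|\cdot|$ for Euclidean and Frobenius norms. Training starts from
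$$W_0=\eta S+R,\qquad S_i=U_iV_i^\top,$$
where $U_i,V_i$ have orthonormal columns. The *spike* $S$ and the *residual* $R$ are fixed as $\eta\to\infty$. We do not require them to be orthogonal. The leading pre-activations are $\tilde z_1(x)=S_1x$ and $\tilde z_{i+1}(x)=S_{i+1}(\tilde z_i(x))_+$.

**Assumption 1 (Activation).** The activation is $C^2$, and $\sigma(z)=z_++\xi(z)$ with $|\xi|,|\xi'|,|\xi''|\le C_\sigma e^{-|z|/C_\sigma}$ for $z\neq0$.

**Assumption 2 (Loss).** The loss $\ell\ge0$ is $C^2$ in its first argument, and $\mu I\preceq\nabla_u^2\ell\preceq MI$ with $\mu>0$.

**Assumption 3 (Margin, optional).** For $i<L$, no coordinate of any $\tilde z_i(x_n)$ is zero.

These are the assumptions of Anonymous (2027), with strong convexity added to handle long horizons.

**Dynamics.** Let $h(W)\in\mathbb R^{Nk}$ stack the centered outputs $f(W;x_n)-f(W_0;x_n)$. Put $J_0=Dh(W_0)$, $\bar h(W)=J_0(W-W_0)$ and $\Phi(u)=\frac1N\sum_n\ell(u_n,y_n)$. With $\alpha=\eta^{-2(L-1)}$, we compare the flows
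$$\tfrac{d}{dt}W_t=-\alpha\nabla(\Phi\circ h)(W_t),\qquad \tfrac{d}{dt}\bar W_t=-\alpha\nabla(\Phi\circ\bar h)(\bar W_t),\qquad \bar W_0=W_0 .$$
The unscaled time is $s=\alpha t$, and the unscaled horizon is $\tau=\alpha T$.

**Regular Residuals.** Set $H=\eta^{L-2}$ if Assumption 3 holds and $H=\eta^{L-1}$ otherwise. Let $\wedge^\nu J$ denote the array of $\nu\times\nu$ minors of $J$. We call $R$ *regular* if there are a closed ball $\mathcal B$ centered at $0$ and constants $c_0,C_0>0$ with the following property. For each large $\eta$, some $C^2$ map $F$ with $F(0)=0$ satisfies, on $\mathcal B$ and for all $\nu$,
$$\|h(W_0+\cdot)-F\|_{C^1}\le e^{-c_0\eta},\qquad |D^2F|\le C_0H,\qquad |D(\wedge^\nu DF)|\le C_0|\wedge^\nu DF|.\tag{1}$$

### 2.2 Agreement with the Linearized Dynamics

For each nonzero singular value $\lambda_i$ of $J_0$, define a displacement and a curvature,
$$\rho_i=\min\{\lambda_i\tau,\,1/\lambda_i\},\qquad \kappa_i=\min\{\lambda_i,H\}.$$
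With empty maxima equal to zero, put
$$\rho=\max_i\rho_i,\qquad \Gamma=\max_i\kappa_i\rho_i^2,\qquad \varepsilon=\max_i\kappa_i\rho_i/\lambda_i .$$

**Theorem 1 (Lazy training, mode by mode).** *Let Assumptions 1 and 2 hold.*

*(a) For every spike and every set of inputs, the regular residuals contain an open dense set. This set has full measure if $\sigma$ is analytic, as GELU, swish and softplus are. Among the rank-one initializations with $S_i=u_iv_i^\top$, $R_iv_i=0$ and $R_i^\top u_i=0$ that satisfy Assumption 3, almost every $(u,v,R)$ is also regular.*

*(b) If $R$ is regular, there are $c,C,\eta_0>0$ such that, for all $\eta\ge\eta_0$ and all $T\le e^{c\eta}$ with $\rho\le c$,*
$$\sup_{t\le T}|W_t-W_0|\le C\rho+e^{-c\eta},\tag{2}$$
$$\sup_{t\le T}|h(W_t)-\bar h(\bar W_t)|\le C\,\Gamma+e^{-c\eta},\tag{3}$$
$$\sup_{t\le T}|W_t-\bar W_t|\le C\rho\varepsilon+e^{-c\eta}.\tag{4}$$

The constants depend on the problem but not on $T$. To compare with earlier bounds, note that $\Gamma\le\varepsilon\le\rho\le\sqrt\tau$ and $\varepsilon\le H\tau$.

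For fixed $T$ and under Assumption 3, we recover the rates of Anonymous (2027). Without that assumption, their output rate $\eta^{-1}$ improves to $\eta^{-(L-1)}$, and their parameter rate $\eta^{-L}$ improves to $\eta^{-2(L-1)}$. These fixed-horizon rates need no convexity (Appendix B.7).

For growing $T$, the theorem always reaches time $c^2\eta^{2L-2}$. Suppose, for example, that Assumption 3 holds and the singular values have orders $\eta^{L-1}$ and $1$. The output error is then $O(\eta^{-L}+\tau^2)$, whereas the bound of Boix-Adserà & Littwin (2023) is $O(\eta^{L-2}\tau)$.

### 2.3 What a Single Spike Freezes

Now let $S_i=u_iv_i^\top$, which is the main case in Anonymous (2027). Suppose that Assumption 3 holds and that $\tilde z_L(x_n)\ne0$ for all $n$.

Each $\tilde z_i(x_n)$ is a multiple of $u_i$, with a sign that depends only on the *side* $\pm=\operatorname{sign}(v_1^\top x_n)$. So each hidden layer has at most two gate patterns $D_i^\pm=\operatorname{diag}(\mathbf 1\{\tilde z_i>0\})$. The overlaps $o_i^\pm=v_{i+1}^\top D_i^\pm u_i$ are nonzero. Define the projectors
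$$\Omega_i^\pm=D_i^\pm-D_i^\pm u_iv_{i+1}^\top D_i^\pm/o_i^\pm\quad(i<L),\qquad \Omega_L=I-u_Lu_L^\top .$$
The *bulk network* is
$$g(R';x)=\Omega_LR'_L\,\Omega_{L-1}^\pm R'_{L-1}\cdots\Omega_1^\pm R'_1x,$$
where $\pm$ is the side of $x$. Let $g(R')$ stack its values on the data.

Let $\mathcal E\subset\mathbb R^{Nk}$ consist of the values of the functions $x\mapsto u_L(p^\pm)^\top x+(v_1^\top x)\,q^\pm$, for arbitrary vectors $p^\pm,q^\pm$. Define
$$h_*(R')=\operatorname*{argmin}_{u\in g(R')-g(R)+\mathcal E}\Phi(u),\qquad \mathcal L_\infty(R')=\Phi(h_*(R')).$$

If both sides occur in the data, the two gate patterns are complementary before some layer $m\ge2$ and equal from $m$ on. We take $m=L$ if they never agree. Put
$$y_*=\frac{D_{m-1}^+u_{m-1}}{o_{m-1}^+}-\frac{D_{m-1}^-u_{m-1}}{o_{m-1}^-},\qquad \psi(R')=\Omega_LR'_L\cdots\Omega_mR'_m\,y_* .$$
With $J_\infty=\lim_\eta\eta^{-(L-1)}J_0$, let
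$$\Sigma=\{R':\ J_\infty(R'-R)=0,\ \ \psi(R')=\psi(R)\}.$$
If only one side occurs, the condition on $\psi$ is omitted. Neither $\mathcal L_\infty$ nor $\Sigma$ depends on $\eta$.

**Theorem 2 (Single spike).** *In this setting, let Assumptions 1 and 2 hold.*

*(i) If $k=1$, then for every $R$ there is $c>0$ such that, at $T=e^{c\eta}$, the suprema in (2), (3) and (4) are $O(\eta^{-(L-1)})$, $O(\eta^{-L})$ and $O(\eta^{-(2L-1)})$.*

*(ii) Let $k\ge2$. If both sides occur and $m<L$, assume $\psi(R)\ne0$; otherwise let $R$ be arbitrary. Then $\Sigma$ is a smooth manifold, and the gradient flow $R(s)$ of $\mathcal L_\infty$ on $\Sigma$ started at $R$ exists for all $s\ge0$. For every fixed $\tau<\infty$,*
$$\sup_{s\le\tau}|W_{s/\alpha}-\eta S-R(s)|=O(\eta^{-1}).\tag{5}$$
*The difference $h(W_{s/\alpha})-h_*(R(s))$ is $O(\eta^{-1})$ in $L^2([0,\tau])$, and it is uniformly $O(\eta^{-1})$ modulo $\mathcal E$. The linearized flow satisfies the same statements with $g$ and $\psi$ replaced by their first-order expansions at $R$.*

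Thus the spike fits the functions in $\mathcal E$ almost instantly. With one output, nothing else can be learned before exponential time. With several outputs, the bulk trains as a deep gated linear network with weights of ordinary size. The horizon $\tau$ in (5) may be arbitrarily large, so this description continues after linearization has failed.

## 3 CAN THE BOUNDS BE IMPROVED?

**Theorem 3 (Sharpness).** *Take the softplus activation, the squared loss and rank-one spikes, with any $L\ge2$.*

*(i) For each $j\in\{0,\dots,L-1\}$, there are a problem with $\lambda_1\asymp\eta^j$ and an open set of residuals for which the suprema in (2)–(4) are at least constant multiples of $\rho$, $\Gamma$ and $\rho\varepsilon$, for every $T$. For $j=L-1$, there are such problems both with and without Assumption 3.*

*(ii) In some instance of Theorem 2(i), the suprema in (2) and (3) do not both tend to zero at $T=e^{3\eta}$.*

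*(iii) In some instance of Theorem 2(ii), for an open set of residuals and every fixed $\tau>0$, the supremum in (3) stays bounded away from zero at $T=\tau\eta^{2L-2}$.*

*(iv) For $L\ge3$, there is a problem with $R=0$ for which the suprema in (3) and (4) are at least of order $\eta^{-1}$ and $\eta^{-L}$ at $T=1$.*

By part (iv), the rates of Anonymous (2027) without Assumption 3 are optimal in the worst case. Any improvement of them must exclude some residuals.

## 4 CONCLUSION

The singular values of the Jacobian govern the accuracy of the spectral lazy regime. A single large singular value per layer can keep a scalar network lazy for exponentially long, while with several outputs it may only postpone nonlinear learning until time $\eta^{2L-2}$. Our long-horizon results concern the training inputs, have non-explicit constants, and do not cover cross-entropy. An explicit limit for spikes of higher rank remains open.

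## REFERENCES

Anonymous. The spectral lazy regime: Spectral norms and generalization in continual learning. Under review at ICLR, 2027.

E. Boix-Adserà and E. Littwin. Tight conditions for when the NTK approximation is valid. arXiv:2305.13141, 2023.

L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

J. Demmel, M. Gu, S. Eisenstat, I. Slapničar, K. Veselić, and Z. Drmač. Computing the singular value decomposition with high relative accuracy. *Linear Algebra Appl.*, 1999.

S. Eisenstat and I. Ipsen. Relative perturbation techniques for singular value problems. *SIAM J. Numer. Anal.*, 1995.

G. Golub and V. Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM J. Numer. Anal.*, 1973.

A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

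G. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.*, 1991.

J. Plenk, S. Calvo-Ordoñez, Á. Cartea, Y. Gal, M. van der Wilk, and K. Ciosek. The neural tangent kernel for classification. arXiv:2605.17606, 2026.

A. Saxe, S. Sodhani, and S. Lewallen. The neural race reduction: Dynamics of abstraction in gated networks. *ICML*, 2022.

# Appendices

## A OTHER WORKS

**Laziness for all time.** Chizat et al. (2019, Theorem 2.4) obtain uniform bounds when the Jacobian is surjective and sufficiently well conditioned. Their Theorem 2.5 proves convergence for a fixed rescaled model of constant rank, and they remark that a comparison with the linearized flow could be added. This is the closest precedent for Theorem 2(i). Plenk et al. (2026) give uniform bounds for wide classifiers with regularization or full-support targets. Our setting differs in that the widths are fixed and the condition number can diverge with $\eta$.

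**Borrowed tools.** Multiplicative perturbations and the control of singular values by minors come from numerical linear algebra (Eisenstat & Ipsen, 1995; Demmel et al., 1999). Minimizing out fast variables is variable projection (Golub & Pereyra, 1973). Removing a stiff drift by projecting onto a manifold is classical; see Katzenberger (1991). Saxe et al. (2022) study gated linear networks. The energy bound (6) appears in Boix-Adserà & Littwin (2023), who credit Chizat et al. (2019). Our Lemma 11 adapts the scalar lower-bound example of Boix-Adserà & Littwin.

## B PROOF OF THEOREM 1

### B.1 Conventions

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are independent of $\eta$ and $T$, and $\eta$ is large. A dot denotes $d/ds$, and $w=W-W_0$. We rescale $\mu,M$ so that $\mu I\preceq\nabla^2\Phi\preceq MI$. On bounded sets of $w$, the chain rule gives $|Dh|\lesssim\eta^{L-1}$.

Every flow below starts with zero output and decreases $\Phi$. Hence its output and its loss gradient $r=\nabla\Phi$ stay bounded, and
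$$\int_0^s|\dot w|^2\le\Phi(0),\qquad |w_s|\lesssim\sqrt s.\tag{6}$$

### B.2 Generic residuals are regular

**Lemma 4.** *Let $p=\sum_{j\le d}\eta^jp_j$, where the $p_j$ are $C^1$ functions on an analytic manifold. There is an open dense set, of full measure if the $p_j$ are analytic, near each point of which either all $p_j$ vanish, or $p$ has a constant degree $d'$ in $\eta$. In the second case, locally and for large $\eta$, $p$ has constant sign, $|p|\asymp\eta^{d'}$ and $|Dp|\lesssim|p|$.*

*Proof.* Remove the boundaries of the sets $\{p_j=0\}$. They are closed and nowhere dense, and they are null in the analytic case. Near any remaining point, each $p_j$ is identically zero or bounded away from zero. The highest nonzero term dominates. □

*Proof of Theorem 1(a).* We claim that, for $R$ in an open dense set, each pre-activation at $\eta S+R$ has the form $p+e$. Here $p$ is a polynomial in $\eta$ with coefficients that are $C^2$ in $R$, and $e$ is locally exponentially small in $C^1$.

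This holds in the first layer. Given it in one layer, apply Lemma 4 to each $p$.

- Where $p$ has positive degree, $|p|\gtrsim\eta$. By Assumption 1, $\sigma(p+e)$ equals $p$ or $0$ up to an exponentially small $C^1$ error.
- Elsewhere $p=p_0$. Since $\sigma'$ and $\sigma''$ are bounded, $\sigma(p+e)$ equals $\sigma(p_0)$ up to such an error.

Multiplication by the next weight matrix preserves this form, which proves the claim. If $\sigma$ is analytic, so are the coefficients, and only null sets have been removed.

Let $F(w)$ be the polynomial part of the output at $R+w$, minus its value at $R$. Each minor of $DF$ is a polynomial in $\eta$ with $C^1$ coefficients. Applying Lemma 4 to these minors gives the last condition in (1). Its case $\nu=1$ gives $|D^2F|\lesssim\eta^{L-1}$.

Under Assumption 3, the pre-activations are $\eta^i\tilde z_i+O(\eta^{i-1})$ on every bounded set of residuals. So $F$ is the centered network with frozen $0/1$ gates. This network is multilinear in the layers, which gives $|D^2F|\lesssim\eta^{L-2}$. In this case the first two conditions in (1) hold for every $R$.

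It remains to treat orthogonal rank-one initializations. The tuples $(u,v,R)$ form an analytic manifold. Fix a gate pattern and a minor $p(W)$ of the frozen-gate Jacobian. By Lemma 4, near almost every tuple, the function $p((\eta u_i'v_i'^\top+R_i')_i)$ has its derivative in $(u',v',R')$ bounded by a constant times its absolute value.

A matrix near $u_iv_i^\top$ decomposes smoothly as $\beta(u'v'^\top+Z)$, where $(\beta,u',v')$ is its top singular triple, $Zv'=0$ and $Z^\top u'=0$. Applying this to $W_i/\eta$ gives $W_i=\beta_i(\eta u_i'v_i'^\top+R_i')$. The map $W\mapsto(\beta,u',v',R')$ is Lipschitz uniformly in $\eta$, and it sends $W_0$ to $(1,u,v,R)$. Since $p$ is homogeneous in each layer, the $\beta_i$ factor out as fixed powers. Hence $|Dp|\lesssim|p|$ on a fixed ball around $W_0$. There are finitely many gate patterns and minors, so the proof is complete. □

### B.3 Size of the second derivatives

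Until Section B.7, we study the flow of $\Phi\circ F$ and its linearization. We write $J=DF(w)$, and we compute $\rho,\Gamma,\varepsilon$ from $J(0)$. Singular values are listed in decreasing order and padded with zeros.

**Lemma 5 (Curvature of a mode).** *On $\mathcal B$, we have $\lambda_i(w)\asymp\lambda_i(0)$. In singular bases of $J$ at $w$,*
$$|\partial_j\partial_lF_i|\lesssim\max\{\kappa_i,\min(\kappa_j,\kappa_l)\}.\tag{7}$$

*Proof.* By Cauchy–Binet, $|\wedge^\nu J|\asymp\lambda_1\cdots\lambda_\nu$, and (1) is invariant under fixed orthogonal changes of basis. By (1) and Grönwall's inequality, $|\wedge^\nu J|$ varies by a bounded factor on $\mathcal B$. Taking ratios gives the first claim.

Let $X=\partial_lJ$ and $\nu=\min\{i,j,\operatorname{rank}J+1\}$. The minor with rows $1,\dots,\nu-1,i$ and columns $1,\dots,\nu-1,j$ has derivative
$$\lambda_1\cdots\lambda_{\nu-1}\Big(X_{ij}+J_{ij}\sum_{n<\nu}X_{nn}/\lambda_n\Big).$$
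By (1), this is $O(\lambda_1\cdots\lambda_\nu)$. The sum is the logarithmic derivative of the leading minor of size $\nu-1$, so it is $O(1)$. Also $|J_{ij}|\le\lambda_\nu$. Therefore $|X_{ij}|\lesssim\lambda_\nu=\max(\lambda_i,\lambda_j)$.

Second derivatives are symmetric, so the same bound holds with $l$ in place of $j$. Combining both bounds with $|D^2F|\lesssim H$ gives (7). □

### B.4 Stability of the fast and slow modes

Fix a large constant $C_1$. One of the intervals $[C_1^j/\sqrt\tau,\,C_1^{j+1}/\sqrt\tau)$, $0\le j\le Nk$, contains no $\lambda_i(0)$. Call the modes above it *fast* and the others *slow*. By Lemma 5, we can choose $C_1$ so that every fast singular value is at least twice every slow one, throughout $\mathcal B$.

Let $a$ be the smallest fast singular value of $J(0)$, and let $b$ be the largest slow one. Put $\kappa_a=\min(a,H)$, $\kappa_b=\min(b,H)$ and $\theta=\kappa_a/a$. If there is no fast mode, take $a=\infty$ and drop all fast terms. We have $a^2\tau\ge1$, $b^2\tau\lesssim1$ and $\theta b\le\kappa_b\le\kappa_a$. Consequently,
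$$\frac1a+b\tau\asymp\rho,\qquad \frac\theta a+\kappa_b\tau\lesssim\varepsilon,\qquad \frac\theta a+\frac{\kappa_bb\tau}a+\kappa_bb^2\tau^2\lesssim\Gamma.\tag{8}$$
In the last bound, the middle term is at most the geometric mean of the other two. Since $1/a\le\rho$, taking $c$ small makes $a$ as large as we need.

Let $\Pi,\Pi'$ be the orthogonal projectors onto the fast left and right singular spaces. The spectral gap makes them $C^1$ in $w$. Put $J_>=\Pi J$ and $J_<=J-J_>$. Then
$$\dot w=v_>+v_<,\qquad v_>=-J_>^\top r,\qquad v_<=-J_<^\top r,\qquad |v_<|\lesssim b .$$

**Lemma 6 (Jacobian drift).** *While the flow is in $\mathcal B$, we have $|\dot J_<|\lesssim\kappa_b|\dot w|$ and $J_>=PJ_>(0)Q$. Here $P,Q$ start at the identity and solve $\dot P=AP$, $\dot Q=QB$, with*
$$|A|\lesssim x:=\theta|v_>|+\kappa_bb/a,\qquad |B|\lesssim y:=\theta|\dot w|.$$

*Proof.* Work in singular bases at the current point, padding $J$ with zeros to make it square. Let $X=\dot J$. By (7),
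$$|X_{ij}|\lesssim\kappa_i|\dot w|+\kappa_j|v_>|+\kappa_b|v_<|.\tag{9}$$
For fast $j$, we have $\kappa_b\lesssim\kappa_j\lesssim\theta\lambda_j$.

The symmetric matrix $\dot\Pi$ has zero diagonal blocks. Differentiating $\Pi JJ^\top=JJ^\top\Pi$ gives, for slow $i$ and fast $j$,
$$\dot\Pi_{ij}=\frac{\lambda_jX_{ij}+\lambda_iX_{ji}}{\lambda_j^2-\lambda_i^2}.$$
Thus $|\dot\Pi|\lesssim\theta|\dot w|$, and the same holds for $\dot\Pi'$. Differentiating $J_<=(I-\Pi)J(I-\Pi')$ gives
$$\dot J_<=(I-\Pi)X(I-\Pi')-\dot\Pi J_<-J_<\dot\Pi'.$$
This is $O(\kappa_b|\dot w|)$, by (9) and $\theta b\le\kappa_b$.

The same identity shows that $\dot J_>=X-\dot J_<$ vanishes on the slow–slow block. Its other entries are $O((\kappa_i+\kappa_b)|\dot w|+\kappa_j|v_>|)$. Write $\lambda_i^>=\lambda_i$ for fast $i$, and $\lambda_i^>=0$ otherwise. Using $|\dot w|\lesssim|v_>|+b$ in the slow rows, we get
$$|(\dot J_>)_{ij}|\lesssim x\lambda_j^>+y\lambda_i^> .$$
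Splitting each entry in proportion to these two terms gives $\dot J_>=AJ_>+J_>B$ with the stated bounds. A measurable choice of singular bases makes $A,B$ measurable. Finally, $PJ_>(0)Q$ solves the same linear equation as $J_>$, with the same initial value. □

### B.5 Bound on the length of the path

**Proposition 7 (Weight motion).** *Let $d_s=\int_0^s|\dot w|$. If $c$ is small, the flow stays in $\frac12\mathcal B$ on $[0,\tau]$, and*
$$\int_0^\tau|v_>|\lesssim\frac1a,\qquad d_s\lesssim\frac1a+bs,\qquad \int_0^\tau d_s^2|v_>|^2\,ds\lesssim\frac1{a^2}.\tag{10}$$

*Proof.* We argue up to the first exit from $\mathcal B$. The range of $J_>$ is the image under $P$ of the range of $J_>(0)$. Let $e_*$ minimize $\Phi(F+e)$ over $e$ in this range. Put
$$U=\Phi(F)-\Phi(F+e_*),\qquad r_*=\nabla\Phi(F+e_*).$$
Then $\Pi r_*=0$ and $|r_*|\lesssim1$. Since $|\Pi r|\lesssim|v_>|/a$, strong convexity gives $|e_*|\lesssim|v_>|/a$ and $0\le U\lesssim|v_>|^2/a^2$.

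We have $\dot F=J_>v_>+J_<v_<$. By the envelope theorem,
$$\dot U=-|v_>|^2+\langle r-r_*,J_<v_<\rangle-\langle r_*,Ae_*\rangle\le-|v_>|^2+C\frac{|v_>|}{a}\big(b^2+|v_>|\big).$$
As $a$ is large, it follows that $\dot U\le-\frac12|v_>|^2+Cb^4/a^2$. Hence $U_s\lesssim e^{-c_1a^2s}+b^4/a^4$ for a constant $c_1>0$.

Cut $[0,\tau]$ into at most $2a^2\tau$ consecutive intervals $I_0,I_1,\dots$ of length $a^{-2}$, the last possibly shorter. Integrating the inequality for $\dot U$ gives
$$\int_{I_j}|v_>|^2\lesssim e^{-c_1j}+b^4/a^4 .$$
Cauchy–Schwarz on each interval yields $\int|v_>|\lesssim(1+b^2\tau)/a\lesssim1/a$. The bound on $d_s$ follows from $|v_<|\lesssim b$. By (8), $d_s\lesssim\rho$, so the flow does not leave $\frac12\mathcal B$.

The last integral in (10) is bounded by a constant times
$$\sum_j\Big(\frac1{a^2}+\frac{b^2(j+1)^2}{a^4}\Big)\Big(e^{-c_1j}+\frac{b^4}{a^4}\Big)\lesssim\frac{1+b^2\tau+b^6\tau^3}{a^2}\lesssim\frac1{a^2}.\qquad\square$$

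This proves (2) for $F$. Together with Lemma 6 and (8), it also gives
$$\int_0^\tau|A|\lesssim\Gamma,\qquad |P^{\pm1}-I|\lesssim\Gamma,\qquad |Q^{\pm1}-I|\lesssim\theta d_s,\qquad |J_<-J_<(0)|\lesssim\kappa_bd_\tau.\tag{11}$$

### B.6 Comparison with the linearized flow

Let $K=J(0)J(0)^\top$. The next lemma replaces Grönwall's inequality. Its constant depends on neither $K$ nor $\tau$.

**Lemma 8 (Uniform stability).** *Suppose that $\Delta_0=0$ and $\dot\Delta=-K(\Psi_s\Delta+e)+J(0)\zeta$, where $\mu I\preceq\Psi_s\preceq MI$. Then $\sup|\Delta|\lesssim\sup|e|+\|\zeta\|_{L^2}$.*

*Proof.* Use singular bases of $J(0)$. Coordinates with $\lambda_i=0$ remain zero. Fix $\nu$ with $\lambda_\nu>0$, and split $\Delta=\Delta'+\Delta''$ into its coordinates $i\le\nu$ and $i>\nu$. Put
$$V=\sum_{i\le\nu}\Delta_i^2/\lambda_i^2,\qquad \beta=\sup(M|\Delta''|+|e|).$$
Then
$$\tfrac12\dot V\le-\mu|\Delta'|^2+|\Delta'|\big(\beta+|\zeta|/\lambda_\nu\big).$$
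Young's inequality and $|\Delta'|^2\ge\lambda_\nu^2V$ give $\dot V\le-\mu\lambda_\nu^2V+\frac2\mu(\beta^2+|\zeta|^2/\lambda_\nu^2)$. Therefore
$$\Delta_\nu^2\le\lambda_\nu^2V\le\frac{2\beta^2}{\mu^2}+\frac2\mu\|\zeta\|_{L^2}^2 .$$
Downward induction on $\nu$ finishes the proof. □

Let $\bar w$ be the linearized flow, with $\bar F=J(0)\bar w$ and $\bar r=\nabla\Phi(\bar F)$.

**Lemma 9 (Output deviation).** *On $[0,\tau]$, we have $|F-\bar F|\lesssim\Gamma$.*

*Proof.* Put $\tilde F=\int_0^sP^{-1}\dot F$. Integration by parts gives $\tilde F=P^{-1}F+\int_0^s P^{-1}AF$. So $|\tilde F-F|\lesssim\Gamma$ by (11).

Since $v_>=-Q^\top J_>(0)^\top P^\top r$, we have
$$Qv_>=-J_>(0)^\top P^\top r+\zeta,\qquad \zeta:=(Q-Q^{-\top})v_>.\tag{12}$$
By (10) and (11), $\|\zeta\|_{L^2}\lesssim\theta/a\lesssim\Gamma$. Substituting (12) gives
$$\dot{\tilde F}=-KP^\top r+J_>(0)\zeta+\chi,\qquad \chi:=J_<(0)J_<(0)^\top P^\top r-P^{-1}J_<J_<^\top r .$$
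By (11) and (8), $\int_0^\tau|\chi|\lesssim\tau(b^2\Gamma+b\kappa_bd_\tau)\lesssim\Gamma$.

Set $\Delta=\tilde F-\int_0^s\chi-\bar F$, so that $F-\bar F=\Delta+O(\Gamma)$. Then $P^\top r-\bar r=\Psi_s\Delta+e$, where $\Psi_s$ is an average of Hessians of $\Phi$ and $|e|\lesssim\Gamma$. Thus
$$\dot\Delta=-K(\Psi_s\Delta+e)+J(0)\Pi'(0)\zeta.\tag{13}$$
Lemma 8 gives $|\Delta|\lesssim\Gamma$. □

**Lemma 10 (Parameter deviation).** *On $[0,\tau]$, we have $|w-\bar w|\lesssim\rho\varepsilon$.*

*Proof.* Put $\delta=\int_0^s(Qv_>+J_>(0)^\top\bar r)$. Then
$$w-\bar w=\delta+\int_0^s(I-Q)v_>+\int_0^s\big(J_<(0)^\top\bar r-J_<^\top r\big).$$
The two integrals are $O(\theta\rho/a)$ and $O(\tau\kappa_b\rho+\tau b\Gamma)$.

Comparing (12) and (13) shows that $J_>(0)\delta=\Pi(0)\Delta$. Hence $|\Pi'(0)\delta|\lesssim\Gamma/a$. By (12), the remaining component of $\delta$ has norm at most $\int|\zeta|\lesssim\theta\rho/a$. All these terms are $O(\rho\varepsilon)$, by (8) and $\Gamma\le\varepsilon$. □

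This proves (3) and (4) for $F$.

### B.7 Return to the network

By (7) and $\min(\lambda_j,\lambda_l)\le\sqrt{\lambda_j\lambda_l}$, at every point of $\mathcal B$,
$$\nabla^2(\Phi\circ F)[z,z]\ge\sum_j\big(\mu\lambda_j^2-C|r|\lambda_j\big)z_j^2-C|\nabla(\Phi\circ F)|\,|z|^2 .$$
Within distance $\eta^{-3L}/(1+\tau)$ of $w_s$, we have $|r|\lesssim1$ and $|\nabla(\Phi\circ F)|\le|\dot w_s|+(1+\tau)^{-1}$. The fast terms of the sum are nonnegative there. So the Hessian is bounded below by $-C(|\dot w_s|+b+(1+\tau)^{-1})$, whose integral over $[0,\tau]$ is bounded.

In the same tube, (1) shows that the true vector field differs from that of $F$ by $O(\eta^Le^{-c_0\eta})$. Grönwall's inequality keeps the two flows within $O(\tau\eta^Le^{-c_0\eta})$ of each other. For $c\le c_0/10$, the true flow therefore stays in the tube.

The two linearized objectives are convex. By (6), their gradients differ by $O((1+\sqrt\tau)\eta^Le^{-c_0\eta})$ along either flow, so those flows differ by at most $\tau$ times this amount. Passing from weights to outputs costs another factor $\eta^L$.

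Finally, the singular values of $J_0$ and $DF(0)$ differ by at most $e^{-c_0\eta}$. This changes $\rho,\Gamma,\varepsilon$ by $O((1+\tau)\eta^Le^{-c_0\eta})$. All these errors are $o(e^{-c\eta})$, which completes the proof of Theorem 1. □

**Fixed horizons without convexity.** Let $R$ be regular and $T$ fixed, and suppose only that $\ell\ge0$ has a bounded Hessian. Then $|r|^2\lesssim\Phi\le\Phi(0)$, and (6) still holds. By (1) and (6), along the true flow we have $|Dh-J_0|\lesssim H\sqrt\tau$ and $|h-J_0w|\lesssim H\tau$. Since $|J_0|\lesssim\tau^{-1/2}$, the two vector fields differ by $O(H\sqrt\tau)$, and the linearized one is $O(1/\tau)$-Lipschitz. Grönwall's inequality gives a parameter gap $O(H\tau^{3/2})$ and an output gap $O(H\tau)$, as claimed in Section 2.2.

## C PROOF OF THEOREM 2

Let $\mathcal X^\pm$ be the span of the inputs on each side. Objects attached to an absent side are omitted. Write $W=\eta S+R'$, with $R'$ in a bounded set. By Section B.2, up to an exponentially small $C^1$ error, the network acts on the inputs of each side as the linear map
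$$Z^\pm=W_LD_{L-1}^\pm\cdots D_1^\pm W_1\big|_{\mathcal X^\pm}.$$
A variation $\delta R_1$ changes the row $u_L^\top Z^\pm$, to leading order, by
$$\eta^{L-1}\,o_2^\pm\cdots o_{L-1}^\pm\;v_2^\top D_1^\pm\,\delta R_1\big|_{\mathcal X^\pm}.\tag{14}$$
The vectors $D_1^\pm v_2$ are nonzero and have disjoint supports. So the two rows can be varied freely and independently.

### C.1 One output

The centered frozen-gate network $F$ takes values in a fixed subspace of dimension $\nu_0=\dim\mathcal X^++\dim\mathcal X^-$. Also $DF=\eta^{L-1}(J_\infty+O(1/\eta))$, and $J_\infty$ has rank $\nu_0$ by (14).

Thus $\wedge^\nu DF=0$ for $\nu>\nu_0$. For $\nu\le\nu_0$, it has size $\eta^{\nu(L-1)}$, and its derivative is $O(\eta^{\nu(L-1)-1})$. So every $R$ is regular.

The matrix $J_0$ has $\nu_0$ singular values of order $\eta^{L-1}$, and the others are exponentially small. At $T=e^{c\eta}$ with small $c$, this gives $\rho\lesssim\eta^{-(L-1)}$ and $\Gamma\le\varepsilon\lesssim\eta^{-L}$. Theorem 1(b) proves part (i).

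### C.2 Coordinates that separate the scales

Choose $e^\pm\in\mathcal X^\pm$ with $v_1^\top e^\pm=1$. Suppressing the side, define
$$\beta=u_L^\top Z,\qquad \gamma=\beta e,\qquad \omega=\Omega_LZe,\qquad G=Z-Ze\,\beta/\gamma .$$
Here $\gamma=\eta^L(o_1\cdots o_{L-1}+O(1/\eta))$ is nonzero, and
$$Z=G+(u_L+\omega/\gamma)\beta.\tag{15}$$
Put $\omega^0=\omega^+-(\gamma^+/\gamma^-)\omega^-$. We show that $G^\pm$ and $\eta^{-(m-1)}\omega^0$ are smooth functions of $(R',1/\eta)$, up to and including $1/\eta=0$.

**The limit of $G$.** The vector $Gx$ is the unique point of the line $Z(x+\mathbb Re)$ that is orthogonal to $u_L$. With $D_L=I$ and unknown scalars $t_1,\dots,t_L$, set
$$p_0=x-(v_1^\top x)e+t_1e/\eta,\qquad p_i=t_iD_iu_i+D_iR'_ip_{i-1},$$
and impose
$$v_{i+1}^\top p_i=t_{i+1}/\eta\quad(1\le i<L),\qquad u_L^\top p_L=0.\tag{16}$$
These equations imply $p_i=D_iW_ip_{i-1}$, so $p_L=Gx$.

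At $1/\eta=0$, the linear system (16) is triangular with diagonal $o_1,\dots,o_{L-1},1$. Its solution is therefore smooth near $1/\eta=0$, and at that value $p_i=\Omega_iR_i'p_{i-1}$. On the data, the limit of $G$ thus equals $g(R')$ modulo $\mathcal E$.

**The limit of $\omega^0$.** The vector $\omega^0$ is the unique point $Z^+e^+-tZ^-e^-$ that is orthogonal to $u_L$. Start the same recursion at
$$p_{m-1}=q^+-tq^-,\qquad q^\pm=\eta^{-(m-1)}D^\pm_{m-1}W_{m-1}\cdots D_1^\pm W_1e^\pm,$$
and impose (16) for $i\ge m-1$, with unknowns $t,t_m,\dots,t_L$. Each $q^\pm$ is polynomial in $(R',1/\eta)$ and tends to a nonzero multiple of $D_{m-1}^\pm u_{m-1}$. The limiting system is again triangular and invertible, and it makes $p_{m-1}$ a fixed nonzero multiple of $y_*$. So $\eta^{-(m-1)}\omega^0$ tends smoothly to that multiple of $\psi(R')$.

**The fast coordinates.** Let $\varphi=(\beta^+,\beta^-,\omega^+,\omega^0)$, or $\varphi=(\beta,\omega)$ if there is one side. Let $\Lambda$ multiply the $\omega^0$ block by $\eta^{m-1}$ and the other blocks by $\eta^{L-1}$. Then
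$$\phi_\eta(R'):=\Lambda^{-1}\big(\varphi(R')-\varphi(R)\big)=\phi(R')+O(1/\eta)$$
locally in $C^1$, for a polynomial map $\phi$.

By (15), the coefficient of $\eta^{L-1}$ in $Z$ is $u_L\beta^{(1)}+\omega^{(1)}v_1^\top$, where $\beta^{(1)},\omega^{(1)}$ are the corresponding coefficients of $\beta,\omega$. Its values on the data form $J_\infty R'$. Since $\omega^-=(\gamma^-/\gamma^+)(\omega^+-\omega^0)$, it follows that $\Sigma=\{\phi=0\}$.

We claim that $D\phi$ is surjective on $\Sigma$. By (14), variations of $R'_1$ control the $\beta$ blocks. A variation $\delta R_L$ with $u_L^\top\delta R_L=0$ leaves those blocks fixed. It changes the other two by nonzero multiples of $\delta R_LD_{L-1}^+u_{L-1}$ and $\delta R_L\,y$, where
$$y=\Omega_{L-1}R'_{L-1}\cdots\Omega_mR'_my_*\qquad(y=y_*\text{ if }m=L).$$
We have $y\neq0$, because $y_*\ne0$ and, for $m<L$, $\psi(R')=\psi(R)\ne0$. Moreover $v_L^\top y=0$, whereas $v_L^\top D^+_{L-1}u_{L-1}\ne0$. So these two vectors are independent, which proves the claim.

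Hence $\Sigma$ is a closed smooth manifold. By strong convexity and the envelope theorem, $h_*$ and $\nabla\mathcal L_\infty=Dg^\top\nabla\Phi(h_*)$ are locally Lipschitz. The energy bound then shows that $R(s)$ exists for all time.

### C.3 Convergence to the bulk flow

Fix $\tau$. By (6), $R'=R+w_s$ stays in a bounded set.

The change of variables $Z\mapsto(\varphi,G)$ is homogeneous of degree one. By (15), it has a smooth inverse near $\lim Z/\eta^L$. Along the flow, the derivative of this inverse is therefore $\mathcal A+O(1/\eta)$ for a fixed isomorphism $\mathcal A$. Differentiating (15) shows that $\mathcal A$ acts on each side as
$$\delta Z=\delta G+u_L\,\delta\beta+\delta\omega\,v_1^\top .$$
After evaluation on the data, $\mathcal A$ thus maps the $\varphi$ coordinates isomorphically onto $\mathcal E$.

The outputs are bounded, so $Z(R')-Z(R)$ and $\varphi(R')-\varphi(R)$ are bounded too. This has two consequences:
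$$\phi(R')=O(1/\eta),\qquad h\in g(R')-g(R)+\mathcal E+O(1/\eta).\tag{17}$$
By compactness and the surjectivity of $D\phi$, the point $R'$ is within $O(1/\eta)$ of $\Sigma$, and $D\phi_\eta(R')$ is uniformly surjective.

Identifying $Z$ with its values on the data, the flow reads
$$\dot w=-D\phi_\eta^\top\Lambda r_1-DG^\top r_2+O(1/\eta),\qquad (r_1,r_2)=\mathcal A^\top r+O(1/\eta).\tag{18}$$
Surjectivity gives $|\Lambda r_1|\lesssim1+|\dot w|$. Put $E_s=(1+|\dot w_s|)/\eta$, so that $\|E\|_{L^2}=O(1/\eta)$ by (6). Every diagonal entry of $\Lambda$ is at least $\eta$, so $|r_1|\lesssim E_s$. Hence the projection of $r$ onto $\mathcal E$ is $O(E_s)$. By (17) and strong convexity,
$$h=h_*(R')+O(E_s),\qquad DG^\top r_2=\nabla\mathcal L_\infty(R')+O(E_s).\tag{19}$$

Let $\pi$ be the nearest-point projection onto $\Sigma$. Up to $O(1/\eta)$, the derivative $D\pi(R')$ is the orthogonal projector onto the tangent space at $\pi(R')$. In particular, $D\pi\,D\phi_\eta^\top=O(1/\eta)$. Applying $D\pi$ to (18) gives
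$$\tfrac d{ds}\pi(R')=-\nabla_\Sigma\mathcal L_\infty(\pi(R'))+O(E_s).$$
Grönwall's inequality proves (5). The statements about outputs then follow from (17) and (19).

For the linearized flow, (17) and (18) hold with $\phi$ and $g$ replaced by their first-order expansions, and with all Jacobians evaluated at $R$. The rest of the argument is unchanged. This completes the proof of Theorem 2. □

## D PROOF OF THEOREM 3

**Lemma 11 (One mode).** *Let $N=k=1$, with label $1$ and the squared loss. Suppose that $h(W_0+w)=(\lambda^2/\kappa)\,G_\eta(\kappa w/\lambda)$ with $0<\kappa\le\lambda^2$. Suppose also that $G_\eta\to G$ in $C^2$ near $0$, and that $\nabla^2G[\nabla G,\nabla G]>0$ at $0$. Then, for a small constant $c$ and all $s\le c/\lambda^2$,*
$$|w|\gtrsim\lambda s,\qquad |h-\bar h|\gtrsim\kappa\lambda^2s^2,\qquad |w-\bar w|\gtrsim\kappa\lambda s^2 .$$

*Proof.* Let $e=1-h$ and $K=|\nabla h|^2$, so that $\dot w=e\nabla h$ and $\dot e=-Ke$. For $s\le c/\lambda^2$, the argument $\kappa w/\lambda$ is $O(c)$. Hence $K\asymp\lambda^2$ and $e\asymp1$. Also $\nabla^2h[\nabla h,\nabla h]\asymp\kappa\lambda^2$, even when the three factors are taken at different points of the path.

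Since $h\asymp\lambda^2s$, we get $|w|\gtrsim\lambda s$. Next, $\dot K\asymp\kappa\lambda^2$, so
$$h-\bar h=\exp(-K_0s)-\exp\Big(-\int_0^sK\Big)\asymp\kappa\lambda^2s^2 .$$
Finally, for small $c$,
$$\langle\nabla h_0,\dot w-\dot{\bar w}\rangle=e\,\langle\nabla h_0,\nabla h-\nabla h_0\rangle-(h-\bar h)K_0\gtrsim\kappa\lambda^2s .$$
Integrate and divide by $|\nabla h_0|\asymp\lambda$. □

**Part (i).** Take the single input $x=1$ with label $1$. For the example with Assumption 3, take all widths and spikes equal to one. Lemma 11 applies with $\lambda=\eta^{L-1}$, $\kappa=\eta^{L-2}$ and $G(w)=\prod_i(1+w_i)-1$.

For the other examples, put $n=L-j$. Give the hidden layers $i\le n$ width two, with $S_1=-e_1$ and $S_i=-e_1e_2^\top$ for $i\ge2$. If $n<L$, give the later layers width one, with $S_{n+1}=e_2^\top$ and then $S_i=1$. If $n=L$, take $S_L=e_1^\top$. Let all entries of $R$ be positive, and let $r_i$ be the bottom-right entry of $R_i$.

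The first neuron of each width-two layer has pre-activation below $-c\eta$. So, locally in $C^2$ as a function of $R$,
$$\eta^{-j}f\to\sigma(r_n\sigma(\cdots\sigma(r_1))),$$
where the outer $\sigma$ is dropped if $n=L$. In the variables $r_1,\dots,r_n$, this limit has positive first derivatives, nonnegative second derivatives, and $\partial_{r_1}^2>0$. Lemma 11 applies with $\lambda=\kappa=\eta^j$.

In each example, evaluating at $s=\min(\tau,c/\lambda^2)$ gives the three lower bounds.

**Part (ii).** Take all widths and spikes equal to one, $R=0$, inputs $1,2$ and labels $1,0$. For $z>0$, softplus has $\xi(z)=\log(1+e^{-z})$. At $W_0$, this gives
$$\nabla h_1=\eta^{L-1}\big((1,\dots,1)+o(1)\big),\qquad \nabla(2h_1-h_2)=-2\eta^{L-1}e^{-\eta}\big(e_1+o(1)\big).$$
So $\alpha\lambda_2^2\asymp e^{-2\eta}$, and $2\bar h_1-\bar h_2\to2$ at time $e^{3\eta}$. But $2h_1-h_2$ is exponentially small on the unit ball around $W_0$. Thus the weights leave that ball, or the output gap is bounded below.

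**Part (iii).** Take all widths equal to two, with $u=(1,1)^\top/\sqrt2$, $u'=(1,-1)^\top/\sqrt2$ and $S_i=uu^\top$. The data are $x_n=\sqrt2e_n$ and $y_n=u'u'^\top x_n$ for $n=1,2$. Only one side occurs, and all gates are open. With $r_i=u'^\top R'_iu'$,
$$\mathcal L_\infty=\tfrac12\Big(\prod_ir_i-\prod_ir_i(0)-1\Big)^2,$$
and the equations defining $\Sigma$ do not involve the $r_i$.

Suppose all $r_i(0)>0$. Lemma 11, with $\lambda=\kappa=1$, shows that the output of this flow differs from that of its linearization by order $s^2$ for small $s$. By Theorem 2(ii), the same gap appears in the network modulo $\mathcal E$, up to $O(1/\eta)$.

**Part (iv).** Take $x=y=1$ and $R=0$. Give layer $L-2$ width two and all other layers width one. Let $S_{L-2}=(-1,1)^\top/\sqrt2$ and $S_{L-1}=e_1^\top$, with all other spikes equal to one. Let $w_*$ be the second entry of $w_{L-1}$. Then, locally in $C^2$,
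$$\eta^{-1}h\big(W_0+\eta^{-(L-2)}w\big)\to\sigma(w_*/\sqrt2)-\sigma(0).$$
Lemma 11 applies with $\lambda=\eta^{L-1}$ and $\kappa=\eta^{2L-3}$. At $s=c\alpha$, it gives gaps of order at least $\eta^{-1}$ and $\eta^{-L}$. This completes the proof of Theorem 3. □
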